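# The Sample Complexity of AmbientGAN with Blocked Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be learned from images whose pixels have been randomly set to zero. For $n$ pixels with $q$ values each and blocking probability $p$, the guarantee of Bora, Price and Dimakis uses about $(q/(1-p))^{2n}/\epsilon^2$ measurements to reach total variation error $\epsilon$. We show that the optimal number, at confidence $1-\delta$, is
$$\Theta\big((\Lambda^n+\Gamma^n\log(1/\delta))/\epsilon^2\big).$$
Here $\Gamma=(1+3p)/(1-p)$, and $\Lambda=(\sqrt{q-1}+\sqrt p)^2/(1-p)$ except for small $p$, where a second explicit formula applies. The constants are universal. The upper bound holds at every accuracy and is attained by an AmbientGAN with a calibrated discriminator. The lower bound matches it for $\epsilon\lesssim(1+n\sqrt{p^3/q})^{-1/2}$. For the original AmbientGAN objective, we improve the known guarantee by an exponential factor, and we prove that this objective still needs exponentially more samples than the optimum.

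## 1 Introduction

In many imaging problems, damaged samples are much cheaper than clean ones. AmbientGAN [Bora et al. (2018)] learns from damaged samples by applying the same damage to the generator's output before the discriminator sees it. Whether this is worthwhile depends on how many extra samples the damage costs.

Theorem 5.4 of Bora et al. (2018) addresses this question for the Block-Pixels model, where each pixel is independently replaced by zero with probability $p<1$. It states that an optimal generator is within total variation distance $\epsilon$ of the truth, with probability $1-\delta$, once the number of measurements is of order
$$\frac{q^{2n}}{(1-p)^{2n}\epsilon^2}\log\frac{q^n}{\delta}.\tag{1}$$
Exponential growth in $n$ is unavoidable, since even clean data requires order $q^n/\epsilon^2$ samples. We ask for the correct base of the exponential, and whether adversarial training attains it.

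**Optimal rate.** We give an estimator whose sample complexity has an explicit base $\Lambda$. For large $q$, this is roughly the square root of the base in (1). We prove a lower bound that matches up to a universal constant, jointly in $n,q,p,\epsilon,\delta$, when $\epsilon\lesssim(1+n\sqrt{p^3/q})^{-1/2}$. This range includes constant accuracy when $q\ge n^2p^3$. For larger $\epsilon$ our bounds do not match, but their bases agree up to a factor that tends to one as $q\to\infty$.

**The original objective.** For the vanilla objective, we lower the base in (1) to $q(1+3p)/(1-p)$. We also show that this objective is exponentially suboptimal for every $q\ge2$ and $0<p<1$, except possibly the single pair $(q,p)=(3,1/6)$. The cause is bias. The generator cannot assign negative mass, so it makes many small corrections of the same sign, and inverting the measurements amplifies them.

## 2 Related Work

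The closest work is Bora et al. (2018). We know of no earlier sharp bound for their problem. Later methods train diffusion models on corrupted data and give conditions under which the clean law is identified [Daras et al. (2023); Kruse et al. (2026)]. Kou et al. (2026) study the sample complexity of classification with erased coordinates.

Lossy population recovery [Dvir et al. (2012); Moitra & Saks (2013)] estimates a distribution from samples with marked erasures. Nearly sharp rates are due to De et al. (2017) and Polyanskiy et al. (2017). The loss there is $\ell_\infty$, for which the sample complexity is nearly independent of $n$. Those results do not determine the total variation rate.

Several of our tools have precedents. Inverting a known channel is standard in private distribution estimation [Kairouz et al. (2016)]. Our discriminators are the corrected losses of van Rooyen & Williamson (2018), and our median-of-means analysis follows Lugosi & Mendelson (2019). The lower bound is a Bayesian shift argument in the tradition of Assouad's lemma and the van Trees inequality [Gill & Levit (1995); Chen & Özgür (2024)]. Its prior is a Gaussian confined to many slabs, as studied by Šidák (1967), with the classical cosine-squared cutoff. Our analysis of the vanilla objective uses the cone limit of Chernoff (1954).

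## 3 Notation and our approach

Pixels take values in a set $P\ni0$ of size $q\ge2$. Write $\mathcal X=P^n$, $m=q-1$ and $\rho=1-p$. Distributions are column vectors, and $e_x$ is the point mass at $x$. The unknown image law is $\mu$ and the measurement matrix is $A$. We observe $s$ IID samples from $\nu=A\mu$, with empirical law $\hat\nu$.

Let $s^*(\epsilon,\delta)$ be the least $s$ for which some estimator satisfies $d_{TV}(\hat\mu,\mu)\le\epsilon$ with probability at least $1-\delta$ for every $\mu$. The Hellinger distance is $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. Logarithms are natural, and $c,C>0$ are universal constants.

We identify a generator with its output law $\mu'$. Unless stated otherwise, all laws on $\mathcal X$ are allowed.

**Vanilla objective.** Against an optimal discriminator, the empirical logarithmic objective equals $2\,\mathrm{JS}(\hat\nu,A\mu')-\log4$, where JS is the Jensen–Shannon divergence [Goodfellow et al. (2014)]. An optimal generator therefore minimizes $\mathrm{JS}(\hat\nu,A\mu')$.

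**Calibrated objective.** Let $B=A^{-1}$. We allow the discriminators whose mean output on each clean image lies in $[-1,1]$:
$$\mathcal D=\{B^\top h:\ h\in[-1,1]^{\mathcal X}\}.$$
Let $\ell$ be the least odd integer with $\ell\ge8\log(1/\delta)$. Form $\ell$ disjoint batches of size $b=\lfloor s/\ell\rfloor$, with empirical laws $\hat\nu_1,\dots,\hat\nu_\ell$. The generator minimizes
$$\Phi(\mu')=\max_{D\in\mathcal D}\Big\{\operatorname{median}_j\langle D,\hat\nu_j\rangle-\langle D,A\mu'\rangle\Big\}.$$

## 4 Measurement Model

For Block-Pixels, $A=A_1^{\otimes n}$ and $B=B_1^{\otimes n}$. Both $A_1$ and $B_1$ fix $e_0$, and for $a\ne0$,
$$A_1e_a=\rho e_a+pe_0,\qquad B_1e_a=(e_a-pe_0)/\rho .$$
If $Y\sim A\mu$, then $Be_Y$ is an unbiased estimate of $\mu$. Its second moment matrix is
$$\Sigma_\mu=B\operatorname{diag}(A\mu)B^\top .$$
This matrix is linear in $\mu$, factorizes when $\mu$ is a product, and satisfies $\Sigma_\mu\mathbf 1=\mu$.

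Let $\chi(x)=(-1)^{\#\{i:\,x_i=0\}}$. Every nonzero entry $B(x,y)$ has sign $\chi(x)\chi(y)$, so
$$\Sigma_\mu(x,z)=\chi(x)\chi(z)\sum_y|B(x,y)B(z,y)|\,(A\mu)(y).\tag{2}$$

Our bounds involve three constants:
$$\Lambda=\begin{cases}\dfrac{(\sqrt m+\sqrt p)^2}{1-p}&\text{if }\sqrt{mp}\ge1-2p,\\[2ex]1+\dfrac m{1-2p}&\text{otherwise,}\end{cases}\qquad\Gamma=\frac{1+3p}{1-p},\qquad\Lambda_0=\Big(\frac m{\sqrt{m\rho+p}}+\sqrt p\Big)^2 .$$

## 5 Theoretical Results

The constant $\Lambda$ measures the total noise in the inverted data, and $\Gamma$ measures the noise seen by one discriminator. Proofs appear in Appendix A.

**Lemma 5.1.** For every $n\ge1$,
$$\max_\mu\sum_x\sqrt{\Sigma_\mu(x,x)}=\Lambda^{n/2},\qquad\max_\mu\max_{\|h\|_\infty\le1}h^\top\Sigma_\mu h=\Gamma^n .$$
Moreover, $\Lambda\ge\max(q,\Gamma)$.

Our main theorem shows that these two quantities determine the sample complexity.

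**Theorem 5.2.** Let $n\ge1$, $q\ge2$, $0\le p<1$ and $\epsilon,\delta\in(0,1)$.

(a) Suppose $s\ge C(\Lambda^n+\Gamma^n\log(1/\delta))/\epsilon^2$. With probability at least $1-\delta$, every minimizer $\hat\mu$ of $\Phi$ over any generator class $\mathcal G$ satisfies
$$d_{TV}(\hat\mu,\mu)\le\inf_{\mu'\in\mathcal G}d_{TV}(\mu',\mu)+\epsilon .$$

(b) If $\delta\le1/8$ and $\epsilon\le c\,(1+n\sqrt{p^3/q})^{-1/2}$, then
$$c\,\frac{\Lambda^n+\Gamma^n\log(1/\delta)}{\epsilon^2}\ \le\ s^*(\epsilon,\delta)\ \le\ C\,\frac{\Lambda^n+\Gamma^n\log(1/\delta)}{\epsilon^2}.$$

(c) For all $\delta\le1/8$ and $\epsilon\le c$, the lower bound in (b) holds with $\Lambda_0$ in place of $\Lambda$.

At $p=0$, part (b) is the classical rate $(q^n+\log(1/\delta))/\epsilon^2$. For fixed $p$, we have $\Lambda_0/\Lambda\to1$ as $q\to\infty$.

We next return to the estimator of Bora et al. (2018).

**Theorem 5.3.** If $s\ge18\,\Gamma^n(q^n+\log(1/\delta))/\epsilon^2$, then with probability at least $1-\delta$ every optimal generator for the vanilla objective satisfies $d_{TV}(\hat\mu,\mu)\le\epsilon$.

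Since $(1+3p)(1-p)\le4/3$, this improves (1) by a factor of at least $c(3q/4)^n$. It also bypasses two gaps in the published proof of (1). That proof bounds $\|A^{-1}\|_2$ using eigenvalues, although $A$ is not normal. It also assumes that some generator reproduces $\hat\nu$ exactly, although $B\hat\nu$ may have negative entries.

No analysis can bring the vanilla objective down to the optimal rate.

**Theorem 5.4.** Fix $q\ge2$ and $0<p<1$ with $(q,p)\ne(3,1/6)$. There is $K>\Lambda$ with the following property. For every sufficiently large $n$ there is a law $\mu$ such that, for all sufficiently small $\epsilon$, an optimal vanilla generator trained on $s=\lceil K^n/\epsilon^2\rceil$ samples satisfies
$$\Pr\big(d_{TV}(\hat\mu,\mu)>\epsilon\big)\ge0.9 .$$
If $mp>1$, every $K$ in the nonempty interval $\big(\Lambda,\ m(1+p)^2/(1-p)\big)$ has this property.

## 6 Quantitative Comparison

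The table lists the base of the exponential in each bound at $p=1/2$.

| Bound | $q=2$ | $q=256$ |
|---|---|---|
| Bora et al. (2018), upper bound | 16 | 262144 |
| Vanilla objective, upper bound | 10 | 1280 |
| Vanilla objective, lower bound as $\epsilon\to0$ | above $\Lambda$ | 1147 |
| Calibrated objective, and lower bound in Theorem 5.2(b) | 5.83 | 556.2 |
| Lower bound for all $\epsilon\le c$ | 5 | 540.4 |

## 7 Conclusion

The cost of learning from blocked pixels has a closed form, and reaching it depends on the choice of discriminator. Two questions remain open: the exact base at constant accuracy when $p,q$ are fixed and $n\to\infty$, and the exact base for the vanilla objective.

## Appendix A

We use standard concentration inequalities from Boucheron et al. (2013). From Tsybakov (2009, Chapter 2) we use $d_{TV}\le H$, the chain $H^2(\nu,\nu')\le\mathrm{KL}(\nu\|\nu')\le\sum(\nu-\nu')^2/\nu'$, and subadditivity of $H^2$ over products.

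### A.1 Proof of Lemma 5.1

**One pixel.** Let $t=\mu(P\setminus\{0\})$. For distinct nonzero $a,a'$, direct calculation gives
$$\Sigma_\mu(a,a)=\frac{\mu(a)}\rho,\quad\Sigma_\mu(0,a)=-\frac{p\mu(a)}\rho,\quad\Sigma_\mu(a,a')=0,\quad\Sigma_\mu(0,0)=1-\frac{t(1-2p)}\rho.\tag{3}$$
Let $\mu_t$ put mass $t/m$ on each nonzero value and $1-t$ on zero. Define the following functions of $t$:
$$\sigma_1=\sqrt{\frac t{m\rho}},\qquad\sigma_0=\sqrt{1-\frac{t(1-2p)}\rho},\qquad\phi=\sigma_0+m\sigma_1,\qquad r=\frac{\sigma_0}{\sigma_1}.$$
On $(0,1]$, the quantity $r^2=m\rho/t-m(1-2p)$ decreases from $\infty$ to $mp$. Also
$$\phi'(t)=\frac1{2\rho}\Big(\frac1{\sigma_1}-\frac{1-2p}{\sigma_0}\Big)$$
has the sign of $r-(1-2p)$. So $\phi$ is maximized at the point $t_*\in(0,1]$ where
$$r=\max(\sqrt{mp},\,1-2p)\ge1/2.\tag{4}$$
Since $\sigma_1^{-2}=r^2+m(1-2p)$, we get
$$\phi(t_*)^2=\frac{(m+r)^2}{r^2+m(1-2p)}=\Lambda .$$
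The formula for $\Lambda$ and (4) give $\Lambda\ge m+1$. Also $\Lambda\ge\phi(1)^2\ge(1+\sqrt p)^2/\rho\ge\Gamma$.

**Tensorization.** Evaluate $\sigma_0,\sigma_1$ at $t_*$. Define a probability vector by $w_1(0)=\sigma_0/\sqrt\Lambda$ and $w_1(a)=\sigma_1/\sqrt\Lambda$ for $a\neq0$. By (3) and the optimality of $t_*$, every one-pixel law satisfies
$$\sum_x\frac{\Sigma_\mu(x,x)}{w_1(x)}=\Lambda+2\sqrt\Lambda\,\phi'(t_*)(t-t_*)\le\Lambda .$$
For $n$ pixels, let $w=w_1^{\otimes n}$. The sum $\sum_x\Sigma_\mu(x,x)/w(x)$ factorizes when $\mu$ is a point mass, so it is then at most $\Lambda^n$. By linearity this holds for all $\mu$. Cauchy–Schwarz gives $\sum_x\sqrt{\Sigma_\mu(x,x)}\le\Lambda^{n/2}$, and $\mu_{t_*}^{\otimes n}$ attains equality.

**One discriminator.** Let $|y|$ count the nonzero pixels of $y$. For $\|h\|_\infty\le1$,
$$|(B^\top h)(y)|\le\|Be_y\|_1=((1+p)/\rho)^{|y|},$$
with equality for $h=\chi$. If $Y\sim A\mu$, then $|Y|$ is stochastically dominated by $\mathrm{Bin}(n,\rho)$, with equality when $\mu$ is supported on images without zeros. Hence
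$$h^\top\Sigma_\mu h=\mathbb E\,(B^\top h)(Y)^2\le\big(p+(1+p)^2/\rho\big)^n=\Gamma^n,$$
and the bound is attained. ∎

### A.2 Proof of Theorem 5.2(a)

The vectors $\zeta_j=B\hat\nu_j-\mu$ are independent and centered, with covariance at most $\Sigma_\mu/b$. Let $R:\mathbb R\to[0,1]$ equal $0$ below $\epsilon/2$, equal $1$ above $\epsilon$, and be linear in between. Put
$$W=\sup_{\|h\|_\infty\le1}\frac1\ell\sum_jR(\langle h,\zeta_j\rangle).$$
For each $h$, Chebyshev's inequality and Lemma 5.1 give $\mathbb ER(\langle h,\zeta_j\rangle)\le4\Gamma^n/(b\epsilon^2)$. The function $R$ is $2/\epsilon$-Lipschitz. With independent random signs $\xi_j$, symmetrization and contraction therefore give
$$\mathbb EW\le\frac{4\Gamma^n}{b\epsilon^2}+\frac4\epsilon\,\mathbb E\Big\|\frac1\ell\sum_j\xi_j\zeta_j\Big\|_1\le\frac{4\Gamma^n}{b\epsilon^2}+\frac4\epsilon\sqrt{\frac{\Lambda^n}{\ell b}} .$$
The last step bounds each coordinate by its second moment and uses Lemma 5.1.

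Since $\ell\le8\log(1/\delta)+2$ and $\Gamma\le\Lambda$, a large enough $C$ makes $\mathbb EW<1/4$. By the bounded differences inequality, $W<1/2$ with probability at least $1-e^{-\ell/8}\ge1-\delta$.

On this event, considering both $h$ and $-h$ shows that $|\operatorname{median}_j\langle h,\zeta_j\rangle|\le\epsilon$ for all $\|h\|_\infty\le1$. We have
$$\Phi(\mu')=\max_{\|h\|_\infty\le1}\big\{\langle h,\mu-\mu'\rangle+\operatorname{median}_j\langle h,\zeta_j\rangle\big\},$$
so $|\Phi(\mu')-2d_{TV}(\mu,\mu')|\le\epsilon$ for every $\mu'$. This proves (a), and with it the upper bound in (b). ∎

### A.3 Proof of the lower bounds in Theorem 5.2

For a reference law $\mu_*$, write $\|f\|_*^2=\sum_y(Af)(y)^2/(A\mu_*)(y)$, with $0/0=0$.

We will perturb $\mu_*$ by a random vector that resembles the estimation noise. The difficulty is keeping all $q^n$ entries nonnegative. The following lemma does so at a cost that depends only on the correlations between entries, and not on their number.

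**Lemma A.1.** Let $L\in\mathbb R^{\mathcal X\times d}$ have rows $\tau_xu_x^\top$, where $\tau_x>0$ and $\|u_x\|_2=1$. Put
$$S=\sum_x\tau_x,\qquad w(x)=\tau_x/S,\qquad\kappa=\sum_xw(x)\sum_z\langle u_x,u_z\rangle^2\ge1 .$$
Suppose $S^2\ge2$ and $\|Lu_x\|_*\le1$ for every $x$. If $\epsilon\le c/\sqrt{1+\log\kappa}$, then $s^*(\epsilon,1/4)\ge cS^2/\epsilon^2$.

*Proof.* **Step 1: a prior with small Fisher information.** Let $T=\sqrt{2\log(4\kappa)}$. Define $\psi(v)=1$ for $|v|\le T$, $\psi(v)=\cos^2(|v|-T)$ for $T<|v|<T+\pi/2$, and $\psi(v)=0$ otherwise. This function is even, log-concave, and has a Lipschitz derivative. Put $V=-\log\psi$. Then $V''=0$ for $|v|<T$ and $V''=2/\psi$ for $T<|v|<T+\pi/2$.

Define a density on $\mathbb R^d$ by
$$\pi(g)\propto e^{-\|g\|_2^2/2}\prod_z\psi(\langle u_z,g\rangle).$$
Let $\gamma$ be the standard normal law. Under $\pi$, the law of $\langle u_z,g\rangle$ is proportional to $\theta\psi\,d\gamma$, where $\theta$ is the Gaussian integral of the other factors over $u_z^\perp$. The function $\theta$ is even. It is log-concave, because marginals of log-concave functions are log-concave [Prékopa (1973)].

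Thus $\theta$ is nonincreasing in $|v|$, while $V''$ is nondecreasing in $|v|$ where $\psi>0$. Chebyshev's association inequality gives
$$\mathbb E_\pi V''(\langle u_z,g\rangle)\le\frac{\int_{\psi>0}V''\psi\,d\gamma}{\int\psi\,d\gamma}\le\frac{2e^{-T^2/2}}{1-e^{-T^2/2}}\le\frac1\kappa .$$

For a unit vector $u$, the derivative $\partial_u\pi$ is absolutely continuous along lines and vanishes at infinity. Hence $\int\partial_u^2\pi=0$. Almost everywhere on $\{\pi>0\}$,
$$\partial_u^2\pi=\frac{(\partial_u\pi)^2}\pi-\pi\Big(1+\sum_z\langle u,u_z\rangle^2V''(\langle u_z,g\rangle)\Big),$$
and $\partial_u^2\pi=0$ almost everywhere else. So the quantities $J_x=\int_{\pi>0}(\partial_{u_x}\pi)^2/\pi$ satisfy
$$\sum_xw(x)J_x\le2.\tag{5}$$

**Step 2: the image laws.** Put $\eta=2000\epsilon$. For small enough $c$, we have $\eta\le1/(8(T+2))$. Define
$$\mu^g=\tfrac12\mu_*+\tfrac12w+\frac\eta S\big(Lg-(\mathbf 1^\top Lg)\,w\big).$$
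Its entries sum to one. If $|\langle u_z,g\rangle|\le T+2$ for all $z$, the last term is at most $2(T+2)\eta\,w\le w/4$ in absolute value, entrywise. In that case $\mu^g$ is a probability vector and
$$\mu^g\ge\tfrac12\mu_*+\tfrac14w.\tag{6}$$
This covers all $g$ within distance $\alpha=1/10$ of the support of $\pi$.

Fix $x$ and let $\Delta=\alpha u_x$. By Cauchy–Schwarz, $|\mathbf 1^\top Lu_x|=|\mathbf 1^\top ALu_x|\le\|Lu_x\|_*\le1$. For $g$ in the support of $\pi$, bounding $H^2$ by the chi-square divergence and using (6) gives
$$H(A\mu^{g+\Delta},A\mu^g)\le\frac{\alpha\eta}S(\sqrt2+2)\le\frac{4\alpha\eta}S.\tag{7}$$
On the other hand, $(Lu_x)(x)=\tau_x$, so for every $g$,
$$\mu^{g+\Delta}(x)-\mu^g(x)\ge\alpha\eta\,w(x)(1-1/S)\ge\eta\,w(x)/40.\tag{8}$$

**Step 3: the shift.** Suppose $s\le S^2/(16\eta^2)$, and fix any estimator $\hat\mu$. Let $Q$ be the joint law of $g\sim\pi$ and the data $\mathbf Y\sim(A\mu^g)^{\otimes s}$. Let $Q_x$ be the law of $(g-\Delta,\mathbf Y)$.

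Translating $\pi$ by $\Delta$ moves it by at most $\frac\alpha2\int|\partial_{u_x}\pi|\le\frac\alpha2\sqrt{J_x}$ in total variation. With (7), this gives
$$d_{TV}(Q,Q_x)\le\tfrac\alpha2\sqrt{J_x}+\alpha .$$
By (5), the $w$-average of these distances is at most $1/5$.

Let $E_x=\{(g,\mathbf Y):|\hat\mu(x)-\mu^g(x)|<\eta w(x)/80\}$. By (8), the points $(g,\mathbf Y)$ and $(g-\Delta,\mathbf Y)$ cannot both lie in $E_x$. So $Q(E_x)+Q_x(E_x)\le1$, and hence $\sum_xw(x)Q(E_x)\le3/5$.

The variable $\sum_xw(x)\mathbf 1_{E_x^c}$ lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/10$ with probability at least $1/3$. On that event, $d_{TV}(\hat\mu,\mu^g)\ge\eta/1600>\epsilon$. So the estimator fails with probability at least $1/3$ for some $g$. ∎

It suffices to prove each term of the lower bounds separately.

**The term $\Lambda^n/\epsilon^2$.** Take $\mu_*=\mu_{t_*}^{\otimes n}$ and $L=B\operatorname{diag}(\sqrt{A\mu_*})$. Then $\|Lg\|_*\le\|g\|_2$ and $LL^\top=\Sigma_{\mu_*}$, so $S^2=\Lambda^n\ge2$.

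By the product structure, $\kappa=\kappa_1^n$, where $\kappa_1$ is the one-pixel value. For one pixel, (3) gives $\langle u_0,u_a\rangle=-p/r$ and $\langle u_a,u_{a'}\rangle=0$. Also $w(0)=r/(r+m)$. By (4),
$$\kappa_1=1+\frac{p^2}{r^2}\cdot\frac{m(r+1)}{r+m}\le1+\frac{3p^2}r\le1+3\sqrt{p^3/m}.$$
Thus $\log\kappa\le3n\sqrt{2p^3/q}$, and Lemma A.1 applies throughout the range in (b).

**The term $\Gamma^n\log(1/\delta)/\epsilon^2$.** Let $\epsilon\le1/6$ and fix $a\ne0$. Take $\mu_*$ uniform on the two images $(a,a,\dots,a)$ and $(0,a,\dots,a)$. Put $f=\Sigma_{\mu_*}\chi$ and $v=\chi^\top f$. The equality case in Appendix A.1 gives $v\ge\Gamma^n/2$. Moreover,
$$\mathbf 1^\top f=\langle\mu_*,\chi\rangle=0,\qquad\|f\|_1\ge v,\qquad\|f\|_*^2=v .$$
The vectors
$$\mu_\pm=\tfrac12\mu_*+\big(\tfrac12|f|\pm3\epsilon f\big)/\|f\|_1$$
are probability laws at total variation distance $3\epsilon$. Both dominate $\mu_*/2$, so
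$$\mathrm{KL}(A\mu_+\|A\mu_-)\le72\epsilon^2v/\|f\|_1^2\le144\epsilon^2/\Gamma^n .$$
A successful estimator distinguishes the two laws with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [Tsybakov (2009), Chapter 2] then gives $2\delta\ge\frac12\exp(-144s\epsilon^2/\Gamma^n)$. For $\delta\le1/8$, this is the required bound.

**The term $\Lambda_0^n/\epsilon^2$.** If $p=0$, this follows from (b). If $\Lambda_0^n<2$, it follows from the preceding paragraph. Otherwise take $\mu_*=\mu_1^{\otimes n}$, the uniform law on images without zeros, and let $L$ be diagonal with entries $1/\|e_x\|_*$. Then $u_x=e_x$, $\|Lu_x\|_*=1$ and $\kappa=1$. For one pixel, $\|e_0\|_*^2=1/p$ and $\|e_a\|_*^2=m\rho+p$. Hence $S^2=\Lambda_0^n$, and Lemma A.1 applies for all $\epsilon\le c$. ∎

### A.4 Proof of Theorem 5.3

Let $\nu'=A\hat\mu$ and $D=B^\top\operatorname{sign}(\mu-\hat\mu)$. Cauchy–Schwarz and Lemma 5.1, applied to both $\mu$ and $\hat\mu$, give
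$$2d_{TV}(\mu,\hat\mu)=\big\langle D(\sqrt\nu+\sqrt{\nu'}),\ \sqrt\nu-\sqrt{\nu'}\big\rangle\le2\Gamma^{n/2}H(\nu,\nu').$$

We use the comparison $H^2/4\le\mathrm{JS}\le H^2$ [Topsøe (2000)]. Optimality gives $\mathrm{JS}(\hat\nu,\nu')\le\mathrm{JS}(\hat\nu,\nu)$, so $H(\hat\nu,\nu')\le2H(\hat\nu,\nu)$. By the triangle inequality, $H(\nu,\nu')\le3H(\hat\nu,\nu)$. Therefore
$$d_{TV}(\mu,\hat\mu)^2\le9\Gamma^n\,\mathrm{KL}(\hat\nu\|\nu).$$

For an alphabet of size $N$ and $0\le\lambda<1$, Agrawal (2020) proves $\mathbb E\exp(\lambda s\,\mathrm{KL}(\hat\nu\|\nu))\le(1-\lambda)^{-(N-1)}$. Take $\lambda=1/2$ and apply Markov's inequality. With probability at least $1-\delta$, we get $\mathrm{KL}(\hat\nu\|\nu)\le2(q^n+\log(1/\delta))/s$, which completes the proof. ∎

### A.5 Proof of Theorem 5.4

**Step 1: the hard law.** Fix $t\in(0,1)$ and $1\le k\le n$, to be chosen later. Let $Z$ be the set of images with exactly $k$ zeros. Put $\bar\mu=\mu_t^{\otimes n}$, and let $\mu$ be $\bar\mu$ conditioned on $Z^c$. Write $\Sigma=\Sigma_\mu$.

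For $z\in Z$, replace its first zero by a fixed nonzero value to obtain $z'\notin Z$. This map is at most $n$-to-one. Also $Ae_z\le Ae_{z'}/p$ and $\bar\mu(z)\le(m/t)\bar\mu(z')$. With $M=1+nm/(pt)$, it follows that
$$A\bar\mu/M\le A(\bar\mu\mathbf 1_{Z^c})\le A\bar\mu .$$
Summing entries gives $\bar\mu(Z^c)\ge1/M$. Hence $A\bar\mu/M\le\nu\le MA\bar\mu$, and in particular $\nu>0$. By (2),
$$|\Sigma_{\bar\mu}(x,z)|/M\le|\Sigma(x,z)|\le M|\Sigma_{\bar\mu}(x,z)|\quad\text{for all }x,z.\tag{9}$$

**Step 2: the limit as $s\to\infty$.** Use the norm $\|f\|^2=f^\top\Sigma^{-1}f=\sum_y(Af)(y)^2/\nu(y)$. Let $\Pi$ be the projection in this norm onto the cone
$$\mathcal C=\{f:\ \mathbf 1^\top f=0,\ f(z)\ge0\text{ for all }z\in Z\}.$$
By the central limit theorem, $f_s=\sqrt s(B\hat\nu-\mu)$ converges in law to $F\sim\mathcal N(0,\Sigma-\mu\mu^\top)$. The sequence $\hat f_s=\sqrt s(\hat\mu-\mu)$ lies in $\mathcal C$ and is tight by Theorem 5.3.

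On any bounded set and for large $s$, the vector $\mu+f/\sqrt s$ is a probability law exactly when $f\in\mathcal C$. Taylor expansion gives, uniformly over bounded $f,f'$ with zero sum,
$$8s\,\mathrm{JS}\big(\nu+Af/\sqrt s,\ \nu+Af'/\sqrt s\big)\to\|f-f'\|^2 .$$
So optimality of $\hat\mu$ implies $\|\hat f_s-f_s\|^2\le\|\Pi f_s-f_s\|^2+o_P(1)$. Convexity of $\mathcal C$ gives
$$\|\hat f_s-f_s\|^2\ge\|\hat f_s-\Pi f_s\|^2+\|\Pi f_s-f_s\|^2 .$$
Hence $\hat f_s$ converges in law to $\hat F=\Pi F$.

**Step 3: the bias.** The optimality conditions for the projection read $\hat F=F+\Sigma(\lambda+\beta\mathbf 1)$, where $\lambda\ge0$ is supported on $Z$ and $\beta\in\mathbb R$. Since $\Sigma\mathbf 1=\mu$ vanishes on $Z$, summing entries gives $\beta=0$.

Permutations of the pixels, and of the nonzero values within each pixel, preserve the problem and act transitively on $Z$. Therefore $\mathbb E\lambda=\bar\lambda\mathbf 1_Z$ for a scalar $\bar\lambda$, and $\mathbb E\hat F=\bar\lambda\Sigma\mathbf 1_Z$.

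By (2), $\Sigma$ is nonnegative on $Z\times Z$. So for $z\in Z$ we have $\hat F(z)\ge\max(F(z),0)$, where $F(z)$ has variance $\Sigma(z,z)$. Taking expectations,
$$\bar\lambda\sum_{x\in Z}\Sigma(x,z)\ge\sqrt{\Sigma(z,z)/(2\pi)} .$$
Let $U=\langle\chi,\hat F\rangle$. By (2), all terms of $\chi^\top\Sigma\mathbf 1_Z$ have the same sign. Using this and then (9), for any $z\in Z$,
$$|\mathbb EU|\ge|Z|\sqrt{\frac{\Sigma(z,z)}{2\pi}}\cdot\frac{\sum_x|\Sigma(x,z)|}{\sum_{x\in Z}|\Sigma(x,z)|}\ge\frac{\binom nk\sigma_0^k(m\sigma_1)^{n-k}}{\sqrt{2\pi}\,M^{5/2}\,\Pr(X\in Z)}.\tag{10}$$
Here $\sigma_0,\sigma_1$ are evaluated at $t$, and $X$ has law proportional to $|\Sigma_{\bar\mu}(\cdot,z)|$.

By (3), $X$ is obtained from $z$ by changing pixels independently. A zero becomes nonzero with probability $mp/(r^2+mp)$. A nonzero pixel becomes zero with probability $p/(1+p)$.

**Step 4: choosing $k$ and $t$.** First take $k=\lfloor nr/(r+m)\rfloor$. By Stirling's formula, the last numerator in (10) is $\phi(t)^ne^{-o(n)}$. The expected number of zeros of $X$ is $k+n\omega(t)+O(1)$, where
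$$\omega(t)=\frac{mp}{r+m}\Big(\frac1{1+p}-\frac r{r^2+mp}\Big).$$
Hoeffding's inequality gives $\Pr(X\in Z)\le e^{-2n\omega(t)^2+o(n)}$. Thus
$$|\mathbb EU|^2\ge\big(\phi(t)^2e^{4\omega(t)^2}\big)^ne^{-o(n)}.$$

We claim that $\omega(t_*)\ne0$. Otherwise $r^2+mp=r(1+p)$ at $t_*$, and (4) leaves two cases.

- If $r=\sqrt{mp}\ge1-2p$, then $2\sqrt{mp}=1+p$. This forces $p\ge1/5$, so $m=(1+p)^2/(4p)\in(1,9/5]$. But $m$ is an integer.
- If $r=1-2p>\sqrt{mp}$, then $m=3(1-2p)$. The solution $(m,p)=(1,1/3)$ violates $r>\sqrt{mp}$. The only other solution, $(m,p)=(2,1/6)$, is the excluded pair.

By continuity, some $t\in(0,1)$ near $t_*$ has $\phi(t)^2e^{4\omega(t)^2}>\Lambda$. Choose $K$ strictly between these two numbers.

For the last sentence of the theorem, take $k=1$ instead. If $X\in Z$, at most one nonzero pixel has become zero, so $\Pr(X\in Z)\le n(1+p)^{-(n-1)}$. Now (10) gives
$$|\mathbb EU|^2\ge\big(mt(1+p)^2/\rho\big)^ne^{-o(n)}.$$
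Given $K<m(1+p)^2/\rho$, choose $t$ close enough to $1$ that this base exceeds $K$. When $mp>1$ we have $\sqrt m(1+p)>\sqrt m+\sqrt p$, so the stated interval is nonempty.

With either choice, $K>\Lambda$ and $|\mathbb EU|/K^{n/2}\to\infty$ as $n\to\infty$.

**Step 5: concentration.** The map $\Pi$ is 1-Lipschitz in $\|\cdot\|$, and $|\langle\chi,f\rangle|\le\Gamma^{n/2}\|f\|$ by Lemma 5.1. Since $F$ has covariance at most $\Sigma$, the Gaussian Poincaré inequality gives $\operatorname{Var}U\le\Gamma^n\le K^n$. For large $n$, Chebyshev's inequality then yields
$$\Pr\big(\|\hat F\|_1>3K^{n/2}\big)\ge\Pr\big(|U|>3K^{n/2}\big)\ge0.95 .$$
Fix such an $n$, and let $\epsilon\to0$ with $s=\lceil K^n/\epsilon^2\rceil$. The event $d_{TV}(\hat\mu,\mu)>\epsilon$ is the event $\|\hat f_s\|_1>2\epsilon\sqrt s$, and $2\epsilon\sqrt s\to2K^{n/2}$. By Step 2, its probability is at least $0.9$ for all sufficiently small $\epsilon$. ∎
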